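# A Distributed Algorithm for Fisher Equilibrium under Convex Demand with Polylogarithmic Dependence on the Number of Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Fisher markets with $m$ goods in which the aggregate demand for each good is convex in the prices. Fleischer, Khandekar and Saberi find prices with excess demand at most $\epsilon$ using $O(m\epsilon^{-2}\log m)$ demand queries. Under the same assumptions, we give a deterministic, distributed price adjustment process that uses $O(\epsilon^{-1}\log^2 m\,\log(m/\epsilon))$ queries. We also show that every deterministic algorithm, distributed or not, needs $\Omega(\min\{\epsilon^{-1},\sqrt m\})$ queries. For $m\ge\epsilon^{-2}$, this determines the deterministic query complexity up to logarithmic factors.

## 1 Introduction

A Fisher market consists of divisible goods in fixed supply and agents with fixed budgets. At given prices, each agent buys the best bundle she can afford. The prices form an equilibrium if these purchases match the supply. A tâtonnement process searches for an equilibrium without seeing the utility functions: it posts prices, observes the aggregate demand, and revises the prices. We measure its cost by the number of price vectors it posts.

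Fleischer, Khandekar and Saberi [8] considered markets in which aggregate demand is a convex function of prices. They proved that a multiplicative update reduces the excess demand of all $m$ goods to $\epsilon$ with $O(m\epsilon^{-2}\log m)$ queries. Later work with Garg and Kapoor [7] treats convex indirect utility functions, again with a number of iterations almost linear in $m$. The factor $m$ arises because demand is unbounded, and the algorithm of [8] divides each step by the largest demand it sees.

The faster processes that we know of need additional structure. Some use a convex potential, as is available in homothetic markets [1, 10]. Others assume bounded elasticities [2, 9]. If the *logarithm* of each demand is convex, as for Leontief and Cobb-Douglas utilities, Cover's update needs only $O(\epsilon^{-1}\log m)$ queries; see [5, 3] and Section 4. Convexity of demand implies none of these properties. Centralized cutting-plane methods depend logarithmically on $1/\epsilon$ but polynomially on $m$, and remain preferable when $\epsilon$ is much smaller than $1/m$. We know of no earlier bound that is sublinear in $m$ for general convex demand with this oracle.

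In this paper we prove two results.

- For every market covered by [8], $O(\epsilon^{-1}\log^2 m\,\log(m/\epsilon))$ queries suffice (Theorem 3.1). Up to logarithms, this saves a factor of $m/\epsilon$. Each seller uses only the demand for its own good and a constant number of market-wide sums per query.
- Every deterministic algorithm needs $\Omega(\min\{\epsilon^{-1},\sqrt m\})$ queries on some such market (Theorem 5.1). Whether randomization helps is left open.

Our algorithm takes multiplicative steps of constant size. Before each step, it predicts the coming price change and then raises the prices of goods in very high demand. Prices must sum to one, so raising some of them lowers the rest, which can create new goods in very high demand. The main point of the analysis is that convexity and the budget constraint force this cascade to die out geometrically.

## 2 Problem Definition

This section fixes the model, which is that of [8], and our notation.

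There are $m\ge2$ goods, each with unit supply. The agents have monotone utility functions and budgets that sum to one. Let $x(\pi)\in\Re^m_+$ be the aggregate demand at prices $\pi$, with ties broken in a fixed way. A free good may have infinite demand, so all price vectors in this paper are strictly positive. Let $\Delta=\{\pi>0:\sum_j\pi_j=1\}$. The *demand oracle* takes $\pi\in\Delta$ and returns $x(\pi)$.

We use only the following two properties.

- **Budget constraint.** For all $\pi\in\Delta$, we have $\pi\cdot x(\pi)\le1$.
- **Convexity.** Each function $x_j$ is convex on $\Delta$. (In [8] convexity is assumed at all prices.)

For $\epsilon\in(0,1)$, the problem is:

$$\text{Find }\pi\in\Delta\text{ such that }x_j(\pi)\le1+\epsilon\text{ for each }j\in[m].\tag{1}$$

If the agents exhaust their budgets, a solution also satisfies $\sum_j\pi_j|x_j(\pi)-1|\le2\epsilon$.

We write $\|v\|$ for the $\ell_1$ norm and $\hat v=v/\|v\|$. Absolute values, positive parts $(\cdot)_+$, minima and inequalities of vectors are taken coordinatewise. For $S\subseteq[m]$, let $v(S)=\sum_{j\in S}v_j$. For $v>0$, define

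$$X(v)=x(\hat v),\qquad Z(v)=X(v)-\mathbf 1 .$$

One oracle call evaluates both. In this notation the budget constraint reads

$$v\cdot X(v)\le\|v\|,\quad\text{or equivalently}\quad v\cdot Z(v)\le0.\tag{2}$$

## 3 A Faster Distributed Algorithm for Equilibrium Prices

In this section we describe and analyze the algorithm (see Figure 1).

The outer loop uses multiplicative weights and averaging, as in [8]. Step (2a) is a truncated form of the fixed-point iteration behind the extragradient and mirror-prox methods [11, 12]. The subroutine Raise uses iterated reweighting in the manner of Clarkson [4]. The usual analysis of mirror-prox needs a Lipschitz constant, which we do not have. Lemma 3.2 takes its place.

We use the following parameters, and have not optimized the constants:

$$\alpha=\frac1{40},\qquad G=6000,\qquad \eta=\frac{\alpha}{2G},\qquad \delta=\frac{\epsilon}{640},$$

$$L=\lceil9\ln m\rceil,\qquad R=\lceil\log_2(Lm)\rceil,\qquad N=\left\lceil\frac{2\ln m}{\eta\epsilon}\right\rceil .$$

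---

1. Set $w=\mathbf 1$.
2. For $t=1,\dots,N$:
   - (a) Set $p=\hat w$ and $v=p$. Compute $z=Z(v)$ and, for each good $j$, $v^+_j=p_j(1+\alpha\min\{z_j,1\})$. While $(v^+-v/2)\cdot z>\delta$, replace $v$ by $v^+$ and recompute $z$ and $v^+$.
   - (b) Set $\lambda=\delta$. Call Raise$(\lambda,G)$ until it succeeds, doubling $\lambda$ after each failure.
   - (c) For $k=1,\dots,R$, call Raise$(2^{-k}\lambda,(k+1)G)$.
   - (d) Record $\pi^t=\hat v$. For each good $j$, set $w_j\leftarrow w_j\exp(\eta Z_j(v))$.
3. Output $\tilde\pi=\frac1N\sum_t\pi^t$.

**Raise$(\mu,\theta)$**, which modifies $v$:

1. Set $\omega=\mathbf 1$.
2. For $i=1,\dots,L$:
   - (a) Set $r^i=\hat\omega$ and $S_i=\{j:X_j(v+\mu r^i)>\theta\}$.
   - (b) If $r^i(S_i)>1/4$, set $v\leftarrow v+\mu r^i$ and return *failure*.
   - (c) Double $\omega_j$ for each $j\in S_i$.
3. Set $v\leftarrow v+\frac{2\mu}{L}\sum_i r^i$ and return *success*.

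**Figure 1.** Algorithm for problem (1)

---

Apart from sums over all goods, every operation in Figure 1 involves a single good and can be carried out by its seller.

**Theorem 3.1** *Suppose that aggregate demand satisfies the budget constraint and is convex on $\Delta$. For every $\epsilon\in(0,1)$, the algorithm in Figure 1 solves (1) with $O(\epsilon^{-1}\log^2m\,\log(m/\epsilon))$ calls to the demand oracle.*

We prove the theorem through five lemmas. The first bounds the demand that is created when we raise prices and renormalize. It allows each good to be compared with a different lower price vector.

**Lemma 3.2** *Let $h^1,\dots,h^s\ge0$ and $v-\sum_ih^i>0$. Let $y\in\Re^m$, and suppose that for each good $j$ there is $c\in[0,1]^s$, possibly depending on $j$, with $X_j(v-\sum_ic_ih^i)\le y_j$. Then*

$$v\cdot(X(v)-y)_+\le4\sum_i\|h^i\|.$$

*In particular, if $0<v'\le v$, then*

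$$v\cdot(X(v)-X(v'))_+\le4\|v-v'\|.\tag{3}$$

**Proof.** Discard any $h^i$ that is zero. Define

$$b^i=\frac{\hat h^i+\hat v}2\in\Delta,\qquad E=\frac2{\|v\|}\sum_i\|h^i\|\,x(b^i).$$

Since $\hat v\le2b^i$, the budget constraint gives $\hat v\cdot x(b^i)\le2$. Hence $v\cdot E\le4\sum_i\|h^i\|$.

Take any $c\in[0,1]^s$, and put $v'=v-\sum_ic_ih^i$ and $C=\sum_ic_i\|h^i\|$. The identity

$$(\|v\|+C)\,\hat v=(\|v\|-C)\,\hat v'+\sum_i2c_i\|h^i\|\,b^i$$

expresses $\hat v$ as a convex combination. The weight of $\hat v'$ is at most $1$, and that of $b^i$ is at most $2\|h^i\|/\|v\|$. Demand is convex and nonnegative, so $X(v)\le X(v')+E$. As $E$ does not depend on $c$, we conclude that $(X(v)-y)_+\le E$. ∎

From now on we fix one iteration of step 2. Let $u$ be the value of $v$ at the end of step (2a), and define

$$\phi(\zeta)=\zeta\,(1+\alpha\min\{\zeta,1\})\qquad(\zeta\ge-1).$$

**Lemma 3.3** *Step (2a) ends after $O(\log(1/\delta))$ oracle calls. Moreover, $(1-\alpha)p\le u\le(1+\alpha)p$ and*

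$$\sum_jp_j\phi(Z_j(u))-\tfrac12\,u\cdot Z(u)\le\delta.\tag{4}$$

**Proof.** Every iterate lies between $(1-\alpha)p$ and $(1+\alpha)p$, and (4) is the stopping condition. It remains to count the calls.

Let $v^0=p,v^1,\dots$ be the iterates. Put $x^k=X(v^k)$, $z^k=Z(v^k)$ and $\sigma_k=-v^k\cdot z^k\ge0$. For $k\ge1$, put

$$D_k=p\cdot|x^k-x^{k-1}|,\qquad d^k=|v^{k+1}-v^k|.$$

For all reals $a,b\ge0$ we have

$$|\min\{a,2\}-\min\{b,2\}|\cdot\max\{a,2\}\le2|a-b|.$$

The only nontrivial case is $a>2>b$, where the inequality reduces to $ab\ge2b$. Applying it with $a=x^k_j$ and $b=x^{k-1}_j$, multiplying by $\alpha p_j$ and summing, we get

$$\|d^k\|\le\alpha D_k,\qquad d^k\cdot x^k\le2\alpha D_k,\qquad d^k\cdot|z^k|\le2\alpha D_k.\tag{5}$$

Thus, if the loop does not stop at $v^k$, where $k\ge1$, then

$$\delta+\sigma_k/2<(v^{k+1}-v^k)\cdot z^k\le2\alpha D_k.\tag{6}$$

Next we bound $D_{k+1}$. Let $l=\min\{v^k,v^{k+1}\}$ and $y=X(l)$. For $i\in\{k,k+1\}$, let $h^i=v^i-l$. Then

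$$\begin{aligned}
l\cdot|x^i-y|&=2\,l\cdot(x^i-y)_++l\cdot y-l\cdot x^i\\
&\le8\|h^i\|-l\cdot z^i\qquad\text{(from (3) and (2))}\\
&=7\|h^i\|+\sigma_i+h^i\cdot x^i .
\end{aligned}$$

We add these two inequalities. Since $l\ge(1-\alpha)p$, $h^k+h^{k+1}=d^k$ and $h^{k+1}\le2\alpha p$, we obtain

$$\begin{aligned}
(1-\alpha)D_{k+1}&\le7\|d^k\|+\sigma_k+\sigma_{k+1}+d^k\cdot x^k+2\alpha D_{k+1}\\
&\le9\alpha D_k+\sigma_k+\sigma_{k+1}+2\alpha D_{k+1}\qquad\text{(from (5)).}
\end{aligned}$$

If the loop stops at neither $v^k$ nor $v^{k+1}$, then (6) gives $\sigma_i\le4\alpha D_i$ for both indices. Hence $(1-7\alpha)D_{k+1}\le13\alpha D_k$, which implies $D_{k+1}\le D_k/2$.

By (2), $D_1\le1+\frac{1+\alpha}{1-\alpha}\le3$. So if the loop stops at none of $v^0,\dots,v^k$, then (6) yields $\delta<6\alpha\,2^{1-k}<2^{-k}$. ∎

**Lemma 3.4** *Suppose that Raise$(\mu,\theta)$ succeeds and ends with the vector $v$. Then $v_j\ge2\mu/(Lm)$ for all $j$, and for every $h\ge0$,*

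$$(v+h)\cdot(X(v+h)-\theta\mathbf 1)_+\le8\mu+4\|h\|.$$

**Proof.** The first claim holds because $r^1$ is uniform.

Each round multiplies $\|\omega\|$ by at most $5/4$. Since $\ln(4\sqrt2/5)>1/9$, at the end we have $\|\omega\|\le m(5/4)^L\le2^{L/2}$. So no weight is doubled more than $L/2$ times, and for each good $j$ the set $I_j=\{i:j\notin S_i\}$ has at least $L/2$ elements.

Let $v^-$ be the vector at the start of the call. The vectors $v^-+\mu r^i$ all have the same norm, so convexity gives

$$X_j\Big(v^-+\frac{\mu}{|I_j|}\sum_{i\in I_j}r^i\Big)\le\theta.$$

Since $\mu/|I_j|\le2\mu/L$, the argument of $X_j$ is obtained from $v+h$ by subtracting a fraction of each of the vectors $h,\frac{2\mu}Lr^1,\dots,\frac{2\mu}Lr^L$. Their norms sum to $\|h\|+2\mu$. Now apply Lemma 3.2 with $y=\theta\mathbf 1$. ∎

Let $\lambda$ denote its value at the end of step (2b), and let $v^*$ be the value of $v$ at the end of step (2c).

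**Lemma 3.5** *Step (2b) ends after $O(\log(1/\delta))$ calls to Raise, and every call in step (2c) succeeds. Furthermore:*

1. *$v^*\ge u$ and $\|v^*-u\|\le5\lambda$.*
2. *For every integer $k\ge0$, the set $A_k=\{j:X_j(v^*)>(k+2)G\}$ satisfies $v^*(A_k)\le16\lambda2^{-k}/G$.*
3. *If $\lambda=\delta$, then $u\cdot Z(v^*)\le16\lambda$. Otherwise $u\cdot Z(v^*)\le(17-G/8)\lambda$.*

**Proof.** A call with parameter $\mu$ decreases no coordinate of $v$. It adds $\mu$ to $\|v\|$ if it fails, and $2\mu$ if it succeeds. Immediately after a failure with parameter $\mu$ in step (2b), we have

$$\|v-u\|\le2\mu,\qquad (v-u)\cdot X(v)\ge\mu\,r^i\cdot X(v)>\mu G/4.\tag{7}$$

By (2), $\mu G/4<\|v\|\le2+2\mu$, so $\mu<1$. This bounds the number of calls in step (2b).

We refer to the successful call of step (2b) as call $0$. Thus call $k$ has parameters $(2^{-k}\lambda,(k+1)G)$ for $0\le k\le R$. Suppose that call $k-1$ succeeded, and let $\mu=2^{-k}\lambda$. In round $i$ of call $k$, apply Lemma 3.4 to call $k-1$ with $h=\mu r^i$. It gives $G\mu\,r^i(S_i)\le16\mu+4\mu$. So $r^i(S_i)<1/4$, and call $k$ succeeds.

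The failed calls add at most $\lambda$ to $\|v\|$ in total, and the successful calls add at most $4\lambda$. This proves part 1.

Let $k\le R$. The calls after call $k$ add at most $2^{1-k}\lambda$ to $\|v\|$, so Lemma 3.4 gives $G\,v^*(A_k)\le16\lambda2^{-k}$. For $k=R$ this implies $v^*(A_R)<2\lambda/(Lm)$. But every coordinate of $v^*$ is at least $2\lambda/(Lm)$, by Lemma 3.4 applied to call $0$. Hence $A_k$ is empty for $k\ge R$, which proves part 2.

For part 3, let $v'$ be the vector just before call $0$. By (3),

$$u\cdot Z(v^*)\le u\cdot Z(v')+16\lambda.$$

If $\lambda=\delta$, then $v'=u$, and $u\cdot Z(v')\le0$ by (2). Otherwise $v'$ results from a failure with $\mu=\lambda/2$, and (2) and (7) give

$$u\cdot Z(v')\le-(v'-u)\cdot Z(v')\le\lambda-\lambda G/8.\qquad∎$$

The last lemma shows that a step of constant size barely increases the total weight.

**Lemma 3.6** $\quad\sum_jp_j\exp(\eta Z_j(v^*))\le1+\eta\epsilon/2.$

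**Proof.** Write $z^*=Z(v^*)$ and $f(\zeta)=(e^{\eta\zeta}-1)/\eta$. We must show that $\sum_jp_jf(z^*_j)\le\epsilon/2$.

The slopes of $\phi$ lie in $[1-2\alpha,1+2\alpha]$. By the bounds on $u$ in Lemma 3.3, the slopes of $\zeta\mapsto p_j\phi(\zeta)-u_j\zeta/2$ therefore lie in $[0,u_j]$. Hence

$$\begin{aligned}
\sum_jp_j\phi(z^*_j)-\tfrac12u\cdot z^*&\le\delta+u\cdot(z^*-Z(u))_+&&\text{(from (4))}\\
&\le\delta+20\lambda&&\text{(from (3) and Lemma 3.5).}
\end{aligned}$$

We now compare $f$ with $\phi$. For $-1\le\zeta\le2G$ we have $|\eta\zeta|\le\alpha$, so $f(\zeta)\le\zeta+\eta\zeta^2\le\phi(\zeta)$. This covers all goods outside $A_0$.

For $j\in A_0$ we have $\phi(z^*_j)\ge0$, $p_j\le2v^*_j$ and $f(z^*_j)\le z^*_je^{\eta z^*_j}$. On $A_k\setminus A_{k+1}$ we also have $z_j^*\le(k+3)G$. Part 2 of Lemma 3.5 gives

$$\sum_{j\in A_0}p_jf(z^*_j)\le32\lambda\sum_{k\ge0}(k+3)\,2^{-k}e^{(k+3)/80}\le288\lambda,$$

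because the series sums to less than $9$. Altogether,

$$\sum_jp_jf(z^*_j)\le\delta+308\lambda+\tfrac12u\cdot z^*.$$

By part 3 of Lemma 3.5, the right side is at most $317\delta$ if $\lambda=\delta$, and at most $\delta$ otherwise. Both values are less than $\epsilon/2$. ∎

The theorem now follows by summing over the iterations.

**Proof.** [of Theorem 3.1] By Lemma 3.6, each iteration multiplies $\|w\|$ by at most $1+\eta\epsilon/2$. So at the end, for each good $j$,

$$\exp\Big(\eta\sum_{t=1}^N(x_j(\pi^t)-1)\Big)=w_j\le\|w\|\le m\exp(N\eta\epsilon/2).$$

Taking logarithms and using convexity,

$$x_j(\tilde\pi)\le\frac1N\sum_{t=1}^Nx_j(\pi^t)\le1+\frac{\ln m}{\eta N}+\frac\epsilon2\le1+\epsilon.$$

By Lemmas 3.3 and 3.5, one iteration makes $O(L(\log(1/\delta)+R))=O(\log m\,\log(m/\epsilon))$ oracle calls. There are $N=O(\epsilon^{-1}\log m)$ iterations. ∎

## 4 Examples

Convexity is preserved under addition, so Theorem 3.1 applies to any mixture of the following agents.

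- **Leontief and Cobb-Douglas utilities.** These are the examples of [8]. If all agents are of these types, each nonzero $x_j$ is log-convex. Start from uniform prices and apply Cover's update $\pi_j\leftarrow\pi_jx_j(\pi)$ for $T$ rounds. Then $\sum_t\ln x_j(\pi^t)\le\ln m$, so every demand at the average price vector is at most $m^{1/T}$. This argument is known (see [3] for its history), and we claim no improvement in this special case.

- **A necessity and a luxury.** For two goods, define

$$U(y_1,y_2)=\begin{cases}y_1-1&\text{if }y_1\le1,\\ y_2\,\tau e^{-\tau},\ \text{ where }\tau=\max\{1,\frac1{y_1-1}\},&\text{if }y_1>1.\end{cases}$$

  This agent values the second good only after obtaining one unit of the first.

**Lemma 4.1** *The function $U$ is continuous, monotone and quasi-concave. With unit budget and prices $P_1,P_2>0$, the unique optimal bundle is*

$$y_1=\frac{1-(1-P_1)_+^2}{P_1},\qquad y_2=\frac{(1-P_1)_+^2}{P_2}.$$

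*Both coordinates are convex in $(P_1,P_2)$.*

**Proof.** Continuity and monotonicity hold because $\tau e^{-\tau}$ decreases to $0$ on $[1,\infty)$. For $c\le0$, the set $\{U\ge c\}$ is given by $y_1\ge1+c$. For $c>0$, it is given by $y_1>1$ and $y_2\ge c\,se^{1/s}$, where $s=\min\{y_1-1,1\}$. This set is convex, since $se^{1/s}$ is convex and decreasing on $(0,1]$.

If $P_1\ge1$, every affordable bundle has $y_1\le1$, and the optimum is $(1/P_1,0)$. If $P_1<1$, positive utility is affordable. An optimal bundle then exhausts the budget and has $y_1=1+1/\tau$ for some $\tau\ge1$. Its utility is $((1-P_1)\tau-P_1)e^{-\tau}/P_2$, whose unique maximizer is $\tau=1/(1-P_1)$. This gives the stated bundle.

The demand $y_1$ equals $2-P_1$ for $P_1\le1$ and $1/P_1$ for $P_1\ge1$, so its derivative is nondecreasing. The demand $y_2$ is convex because $a^2/P_2$ is jointly convex and nondecreasing in $a\ge0$. ∎

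This demand is neither homogeneous nor log-convex. Its Jacobian is not symmetric, so it is not the gradient of a potential. Its elasticity is unbounded as $P_1$ increases to $1$.

## 5 A Lower Bound for Deterministic Algorithms

In this section we use the last example to show that the dependence on $\epsilon$ in Theorem 3.1 is nearly optimal for deterministic algorithms when there are many goods.

The proof is a resisting oracle argument in the style of Nemirovski and Yudin [13]. The device of hiding bounded vectors, orthogonal to past queries, in blocks of coordinates comes from the lower bound of Diakonikolas and Kornowski [6] for packing and covering programs. Our task is to realize such a construction by agents with convex demand.

**Theorem 5.1** *Let $\ell\ge2$ be an integer with $\ell(\ell+1)\le m$ and $144\,\epsilon\ell<1$. Every deterministic algorithm that solves (1) for all markets with $m$ goods and convex demand, and accesses the market only through the demand oracle, makes at least $\ell-1$ calls on some market. This holds even if all utilities are continuous, monotone and quasi-concave, and each agent's demand is unique, exhausts her budget, and is convex at all positive prices.*

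We first describe the markets. For convenience, we multiply all prices and budgets by $2\ell$, which does not change demand.

Partition the goods into blocks $J_1,\dots,J_\ell$, each of size at least $\ell+1$. For each block, take a vector $\xi_i\in\Re^{J_i}$ whose largest entry is $1$ and whose smallest entry is $-1$. Define two bundles supported on $J_i$, called *kits*:

$$a_i^+=\frac{\mathbf 1+\xi_i}4,\qquad a_i^-=\frac{\mathbf 1-\xi_i}4.$$

Let $\kappa^s_i(y)=\max\{c:c\,a^s_i\le y\}$ be the number of kits $a_i^s$ contained in a bundle $y$. Put $q_0^+=1/3$ and $q_0^-=2/3$. For each sign $s\in\{+,-\}$, the market contains:

- an agent with utility $\kappa^s_1$ and budget $(q^s_0)^2$;
- for each $1\le i<\ell$, an agent with utility $U(\kappa^s_i,\kappa^s_{i+1})$ and budget $1$;
- an agent with utility $\kappa^s_\ell$ and budget $13/18$.

The budgets sum to $2\ell$. At prices $p$, the kit $a_i^s$ costs $P_i^s=p\cdot a_i^s>0$. The blocks are disjoint, so each agent spends her whole budget on kits and buys nothing else. Since $P_i^s$ is linear in $p$ and $\kappa_i^s$ is continuous, concave and monotone, Lemma 4.1 gives all the properties listed in the theorem.

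Let $Q_i^s$ be the total demand for the kit $a_i^s$. The demand vector on $J_i$ is $Q_i^+a_i^++Q_i^-a_i^-$. For $i\ge2$, the quantity $Q_i^s$ is a function of $(P^s_{i-1},P^s_i)$, and this function is the same for both signs.

**Lemma 5.2** *If $\|p\|=2\ell$ and every good has demand at most $1+\epsilon$ at $p$, then $P^+_{\ell-1}\ne P^-_{\ell-1}$.*

**Proof.** A good on which $\xi_i$ equals $\pm1$ has demand $Q_i^\pm/2$. Hence $Q_i^s\le2+2\epsilon$. Put $e_i^s=P_i^s(Q_i^s-2)$, so that $e_i^s\le2\epsilon P_i^s$. The kit prices sum to $\ell$ and the total spending is $2\ell$, so the $e_i^s$ sum to zero. Therefore

$$\sum_{i,s}|e_i^s|=2\sum_{i,s}(e_i^s)_+\le4\epsilon\ell<\frac1{36}.\tag{8}$$

Fix a sign and drop it from the notation. For $i\ge1$, let $q_i=1-P_i$. By Lemma 4.1, for $1\le i<\ell$ the money spent on the $i$th kit is $(q_{i-1})_+^2+1-(q_i)_+^2$. Thus

$$e_i=(q_{i-1})_+^2-H(P_i),\qquad\text{where } H(P)=2P-1+(1-P)_+^2.$$

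The function $H$ is convex and equals $P^2$ on $[0,1]$. Comparing with the slope of its chord from $0$ to $q$, we get

$$|H(q)-H(P)|\ge q\,|q-P|\qquad\text{for } q\in(0,1]\text{ and }P>0.\tag{9}$$

Let $g_i=q_0$ for odd $i$, and $g_i=1-q_0$ for even $i$. We claim that

$$|P_i-g_i|\le6\sum_{k\le i}|e_k|\qquad\text{for }1\le i<\ell.$$

Indeed, $|q_{i-1}-g_i|\le6\sum_{k<i}|e_k|$. This is trivial for $i=1$, and is the induction hypothesis for $i>1$. By (8), $q_{i-1}\in(1/6,5/6)$. Hence $e_i=H(q_{i-1})-H(P_i)$, and (9) gives $|P_i-q_{i-1}|\le6|e_i|$. The claim follows.

By (8) again, $|P_{\ell-1}-g_{\ell-1}|<1/6$. The value $g_{\ell-1}$ is $1/3$ for one sign and $2/3$ for the other. So the two kit prices lie on opposite sides of $1/2$. ∎

**Proof.** [of Theorem 5.1] Suppose that the algorithm makes at most $\ell-2$ calls. We may assume it makes exactly that many. Let $p^1,\dots,p^{\ell-2}$ be its queries, and let $p^{\ell-1}$ be its output.

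Once $p^t$ is announced, we choose $\xi_t$ orthogonal to the restrictions of $p^1,\dots,p^t$ to $J_t$. At the end, we choose $\xi_\ell$ orthogonal to the restrictions of all $\ell-1$ vectors to $J_\ell$. To see that this is possible, note that the orthogonal complement has dimension at least $2$. The continuous odd function $\xi\mapsto\max_j\xi_j+\min_j\xi_j$ has a zero on its unit sphere. A multiple of that zero has largest entry $1$ and smallest entry $-1$.

These choices guarantee that at $p^t$ we have $P_i^+=P_i^-=p^t(J_i)/4$ for all $i\ge t$. So all kit prices and kit demands at $p^t$ are determined by $\xi_1,\dots,\xi_t$. For $i>t$ we have $Q_i^+=Q_i^-$, and each good in $J_i$ has demand $Q_i^+/2$, whichever $\xi_i$ is chosen later. We can therefore answer query $t$ immediately, and the answer is correct for the final market.

In that market, the output satisfies $P^+_{\ell-1}=P^-_{\ell-1}$. By Lemma 5.2, it does not solve (1). ∎
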